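\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed}
\usepackage[numbers]{natbib}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\logit}{\operatorname{logit}}

\title{\bf Calibrating Sensitivity Analysis for Individual Treatment Effects under Monotone Selection and Randomly Omitted Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sensitivity analysis for an individual treatment effect (ITE) needs a bound $\Gamma$ on hidden confounding. Analysts often choose $\Gamma$ by dropping measured covariates and recording how much the odds of treatment change. This paper proves that such a benchmark becomes valid once it is squared. We assume that a pool of $p+m$ covariates suffices for unconfoundedness, that a uniformly random set of $m$ of them is unmeasured, that the treatment probability is monotone in each of them, and that the measured propensity score lies in $[\eta,1-\eta]$. The marginal sensitivity model then holds at the square of the largest benchmark, up to an error in total variation. For binary covariates with arbitrary dependence and arbitrary effect sizes, the expected error is at most $1/(\eta(p+1))$ when $m=1$, and it is $O(p^{-1/2^{m-1}})$ for each fixed $m$. It is $O(m/(p+m))$ when each binary covariate is uncertain given the others, and a similar condition covers continuous covariates. With a known propensity score, this gives conformal ITE intervals whose sensitivity parameter is set by the observed distribution. For arbitrarily dependent binary covariates, no smaller power than the square works in general, and no method that reports bounded intervals improves the rate in $p$.
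\end{abstract}

\section{Introduction}

A patient is told that, according to a study of insurance records, a drug will lower his blood pressure by $2$ to $15$ points. The statement has a proviso: whatever the records omit must change the odds of receiving the drug by at most a factor $\Gamma=2$. He asks why the factor is $2$.

Conformal sensitivity analysis (CSA) produces statements of this kind \citep{yin,jin}. Given $\Gamma$, it returns an interval that covers the individual treatment effect (ITE) with a prescribed probability. To choose $\Gamma$, \citet[\S4]{yin} use a \emph{benchmark}. They delete the $j$-th covariate, recompute the propensity score of the $i$-th unit, and record the odds ratio $\Gamma_{ij}$ between the two scores. The histogram of these ratios suggests a plausible range for $\Gamma$. The intervals come with a theorem, but this step does not, and the coverage depends on it.

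The usual argument for a benchmark is that the missing covariate is like the measured ones. That argument is incomplete even if the missing covariate is drawn by lottery. The benchmark measures the strength of a covariate while another one is also missing. We need its strength when nothing else is missing, and the data contain no instance of that quantity. Interactions can make the two strengths unrelated, and so can dependence among the covariates.

This paper closes the gap when selection into treatment is monotone. Suppose that $p+m$ covariates would remove all confounding, that $m$ of them are omitted uniformly at random, and that the measured propensity score lies in $[\eta,1-\eta]$. Suppose also that each covariate moves the probability of treatment in a consistent, possibly unknown, direction. Every logistic or probit model with linear main effects has this property. We prove three results in this setting.

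First, the marginal sensitivity model (MSM) holds at the \emph{square} of the benchmark, up to an error that vanishes on average over the omitted set (Theorem~\ref{thm:main}). If the covariates are binary and one is omitted, the error for the largest $\Gamma_{ij}$ is at most $1/(\eta(p+1))$. Using the $(1-\varepsilon)$-quantile of the histogram adds $2\sqrt\varepsilon/\eta$. These bounds assume nothing about the joint law of the covariates or the sizes of their effects. The theorem also covers several omitted ordinal covariates and, under a condition on dependence, continuous ones.

Second, CSA with a known propensity score and the squared benchmark loses at most this error in coverage (Theorem~\ref{thm:cover}). The benchmark may be estimated, at an explicit additional cost.

Third, the answer is sharp for arbitrarily dependent binary covariates (Theorem~\ref{thm:sharp}). Already for $m=1$, the MSM can fail at every smaller power of the benchmark, however large $p$ is. For fixed $m$ the worst-case error has exact order
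\[
p^{-1/2^{m-1}}+\varepsilon^{1/2^{m}},
\]
and no procedure that reports bounded intervals avoids the first term. Each further omitted covariate therefore squares the order of the number of measured covariates needed for a given error. If monotonicity is dropped, or if continuous covariates may be arbitrarily dependent, all benchmarks can be near one while confounding is complete (Proposition~\ref{prop:fail}).

\subsection{Related Work}

\noindent\textbf{Sensitivity analysis.}
\citet{lei} applied conformal inference to ITEs under unconfoundedness. \citet{yin} and \citet{jin} extended it to the MSM of \citet{tan}. Sharp bounds under that model are known for average effects \citep{dorn} and for many distributional parameters \citep{masten}. The guarantees in these sensitivity analyses take $\Gamma$ as given. Impossibility results for fully distribution-free ITE prediction appear in \citet{tao}.

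\medskip
\noindent\textbf{Benchmarking.}
Comparisons of hidden and measured covariates appear in \citet{imbens} and \citet{hsu}, and \citet{kallus} use leave-one-out odds ratios for the MSM. \citet{cinelli} show that informal benchmarks can understate confounding in linear regression, and they derive correct bounds from an assumed ratio of hidden to measured strength. \citet{mcclean} make such a ratio the parameter of a nonparametric model. \citet{dalal} study the role of measured covariates in the sensitivity of regression. Here the relation between hidden and measured strength is a conclusion.

The premise that the measured covariates are a random subset of the relevant ones is due to \citet{altonji}; see also \citet{oster}. The closest work we know is \citet{diegert}, who compare sensitivity parameters for linear regression through their limits under random sampling of many covariates. Our bounds are nonparametric and hold for finite $p$. For discrete covariates they are uniform over the covariate law.

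\medskip
\noindent\textbf{Proof techniques.}
We compare two leave-one-out analyses through the leave-two-out quantity that they share. This idea comes from the jackknife+ \citep{barber}, where it is applied to units. Our count for one binary covariate is in the spirit of the leave-one-out bounds of \citet{haussler}. Placing several independent random sets inside a larger one is a device from \citet{bollobas}. We measure error by the divergence used in approximate differential privacy \citep{barthe}.

\section{Benchmarks for the Confounding Strength}

We first describe the population and the way covariates are omitted. We then define the error of a sensitivity model and the benchmarks that are meant to control it.

\subsection{Problem Setup}

Units are independent copies of $(Z,W,T,Y(0),Y(1))$, where $T\in\{0,1\}$ and the observed outcome is $Y=Y(T)\in\mathbb R$. The ITE is $Y(1)-Y(0)$. The covariates $Z$ are always measured, take values in any standard Borel space, and may be absent. The vector $W=(W_1,\dots,W_N)$ is a pool of $N=p+m$ real covariates, with $p,m\ge1$.

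\begin{assumption}[Sufficient pool]\label{as:pool}
$(Y(0),Y(1))$ is independent of $T$ given $(Z,W)$.
\end{assumption}

\begin{assumption}[Random omission]\label{as:omit}
A set $H$ is drawn uniformly from the $m$-subsets of $\{1,\dots,N\}$, independently of the units. For every unit, the analyst observes $T$, $Y$ and $X=(Z,W_{-H})$.
\end{assumption}

\begin{assumption}[Monotone selection]\label{as:mono}
The function $f(z,w)=\bP(T=1\mid Z=z,W=w)$ has a version that is monotone in each $w_j$. The direction may depend on $j$.
\end{assumption}

The population is fixed before $H$ is drawn, so the covariates need not be exchangeable or similar in strength. The analyst need not know the directions in Assumption~\ref{as:mono}. In the analysis we reverse coordinates where necessary, so that $f$ is nondecreasing.

For $F\subset\{1,\dots,N\}$ write $e_F=\bP(T=1\mid Z,W_{-F})$. The analyst's propensity score is $e_H$, and $e_\emptyset=f$. Fix $\eta\in(0,1/2]$, and let $\cO$ be the family of $m$-sets $H$ with $\eta\le e_H\le1-\eta$ almost surely. Membership in $\cO$ is the strong overlap condition of \citet{yin}, and it is a property of the observed law. Our guarantees are stated on the event $H\in\cO$. The full propensity $f$ may equal $0$ or $1$.

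\subsection{The Marginal Sensitivity Model and Its Defect}

The MSM with parameter $\Gamma\ge1$ requires the odds of $\bP(T=1\mid X,Y(t))$ to be within a factor $\Gamma$ of the odds of $e_H$, for $t=0,1$. Equivalently, the laws of $Y(t)$ given $(X,T=1)$ and given $(X,T=0)$ have a density ratio in $[1/\Gamma,\Gamma]$.

For $H\in\cO$, put
\[
r_1=\frac{f}{e_H},\qquad r_0=\frac{1-f}{1-e_H}.
\]
By Bayes' rule, $r_t$ is the density of $W_H$ given $(X,T=t)$ relative to its law given $X$.

\begin{definition}[Defect]
The defect of a parameter $\Gamma$ is
\[
D_H(\Gamma)=\E\big[(r_0-\Gamma r_1)_++(r_1-\Gamma r_0)_+\mid H\big].
\]
\end{definition}

The defect lies in $[0,2]$. It is zero exactly when learning $W_H$ almost surely changes the odds of treatment by at most a factor $\Gamma$. It also bounds the distance to the MSM.

\begin{lemma}\label{lem:repair}
Under Assumption~\ref{as:pool}, fix $H\in\cO$ and $\Gamma\ge1$. The missing outcome $Y(1-T)$ can be altered on an event of probability at most $D_H(\Gamma)$ so that the resulting law satisfies the MSM with parameter $\Gamma$.
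\end{lemma}

\subsection{Benchmarks from the Measured Covariates}

Let $H'$ be a second uniform $m$-set, independent of everything else, and let $G=H'\setminus H$. The analyst can sample $G$ by adding $m$ dummy labels to the $p$ measured ones, drawing $m$ labels, and discarding the dummies. The \emph{benchmark} is the change in a unit's odds of treatment when the group $G$ is dropped:
\begin{equation}\label{eq:bench}
R(H,H')=\exp\big|\logit e_H-\logit e_{H\cup H'}\big|.
\end{equation}
It is determined by $X$, $G$ and the observed law of $(X,T)$. For $m=1$, the value of $R(H,\{j\})$ at unit $i$ is the population version of $\max(\Gamma_{ij},1/\Gamma_{ij})$ in \citet{yin}.

\begin{definition}[Level]
Numbers $\Gamma_H\in[1,\infty)$, one for each $H\in\cO$, are thresholds of level $\varepsilon$ if
\[
\bP\big(H\in\cO,\ R(H,H')>\Gamma_H\big)\le\varepsilon .
\]
The probability is over $H$, $H'$ and a random unit.
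\end{definition}

The main example is the $(1-\varepsilon)$-quantile of the analyst's own benchmarks, pooled over units and groups. The largest benchmark has level $0$.

\section{Validity of the Squared Benchmark}

We bound the hidden odds ratio at one unit and then average over the population. After that we construct the band for the ITE and show that the bounds are sharp.

\subsection{From Benchmarks to the Hidden Odds Ratio}

Imagine one analyst for each possible omitted set. Order the $m$-sets by listing those in $\cO$ first, by increasing $\Gamma_H$, with ties broken arbitrarily. Write $\preceq$ for this order. Two sets $H,H'\in\cO$ are \emph{linked} at a unit if
\[
R(H,H')\le\Gamma_H\quad\text{and}\quad R(H',H)\le\Gamma_{H'}.
\]
Both benchmarks refer to the same score $e_{H\cup H'}$. If $H'\preceq H$ and the two sets are linked, the odds of $e_H$ and $e_{H'}$ therefore differ by at most $\Gamma_H^2$. This is where the square comes from.

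Monotonicity connects $e_{H'}$ to $f$. If all of a unit's covariates in $H'$ are at their highest values, then $e_{H'}\le f$ for that unit. More generally, let $W'$ be obtained from $W$ by redrawing the coordinates in $H'$ from their law given $(Z,W_{-H'})$. Define the \emph{overshoot}
\[
\ell(H')=\sum_{j\in H'}\ell_j(H'),\qquad \ell_j(H')=\bP(W'_j>W_j\mid Z,W).
\]
Let $\xi_H=(r_0-\Gamma_H^2r_1)_+$ be the first half of the integrand of $D_H(\Gamma_H^2)$. Reversing $T$ and all coordinates of $W$ exchanges the two halves and preserves links, so it suffices to study $\xi_H$.

\begin{lemma}\label{lem:link}
Under Assumptions~\ref{as:omit} and~\ref{as:mono}, let the thresholds have level $\varepsilon$.
\begin{enumerate}
\item[(i)] For $H\in\cO$ we have $\xi_H\le1/\eta$. At a unit where $H$ is linked to some $H'\preceq H$, we also have $\xi_H\le\ell(H')/\eta^2$.
\item[(ii)] For independent uniform $H$ and $H'$ and a random unit,
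\[
\bP(H\in\cO,\ H'\preceq H,\ H\text{ and }H'\text{ are not linked})\le\varepsilon .
\]
\end{enumerate}
\end{lemma}

\subsection{From One Unit to the Population}

We must now show that most units have an earlier, linked set with small overshoot. This is the main difficulty, since the earlier sets form an arbitrary family and the law of $W$ is unrestricted. The next lemma resolves it for discrete covariates.

For a family $\cC$ of $m$-sets and an $(m-1)$-set $A$, let $L(A)=\{j\notin A:A\cup\{j\}\in\cC\}$. We say that $\cC$ has degree at least $d$ if every nonempty $L(A)$ has at least $d$ elements.

\begin{lemma}\label{lem:count}
Let $W$ take values in $\{0,\dots,q-1\}^N$, where $q\ge2$, and let $(Z,W)$ have any joint law. Put $s=m(q-1)$ and $a=2^{-s}$. Let $\cC$ be a nonempty family of degree at least $d\ge1$. Let $\cL\subset\cC$ depend measurably on $(Z,W)$, with $\E|\cC\setminus\cL|\le\beta|\cC|$. Then
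\[
\E\Big[1\wedge\min_{F\in\cL}\ell(F)\Big]\le8(1+ms)\big(d^{-2a}+\beta^{a}\big),
\]
where an empty minimum is $+\infty$.
\end{lemma}

A different argument applies when each covariate can still be high or low once the others are known.

\begin{definition}[Residual variation]\label{def:res}
The pool has residual variation $(\pi,\theta)$, where $\pi>0$, if there are cutoffs $c_j^-$ and $c_j^+$ with the following property. For every $j$, almost surely given $(Z,W_{-j})$, each of the events $\{W_j\ge c_j^+\}$ and $\{W_j\le c_j^-\}$ has probability at least $\pi$, and each of $\{W_j>c_j^+\}$ and $\{W_j<c_j^-\}$ has probability at most $\theta$.
\end{definition}

Binary covariates whose conditional probabilities lie in $[\pi,1-\pi]$ have $\theta=0$. For continuous covariates, suppose that the conditional density of each $W_j$ relative to a fixed atomless law lies in $[1/\Lambda,\Lambda]$. Then $(\pi,\theta)=(u/\Lambda,\Lambda u)$ works for every $u\in(0,1)$.

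\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:omit} and~\ref{as:mono}, any thresholds of level $\varepsilon$ satisfy
\[
\E\big[D_H(\Gamma_H^2)\,\one\{H\in\cO\}\big]\le\Psi(\varepsilon)
\]
in each of the following cases.
\begin{enumerate}
\item[(a)] The pool is binary with any joint law, $m=1$, and
\[
\Psi(\varepsilon)=\frac1\eta\Big(\frac1{p+1}+2\sqrt\varepsilon\Big).
\]
\item[(b)] Each covariate in the pool has $q\ge2$ ordered levels, the joint law is arbitrary, and
\[
\Psi(\varepsilon)=\frac{32\,(1+m^2(q-1))}{\eta^2}\Big[\Big(\frac{2m}{p}\Big)^{2a}+\varepsilon^{a}\Big],\qquad a=2^{-m(q-1)}.
\]
\item[(c)] The pool has residual variation $(\pi,\theta)$, and
\[
\Psi(\varepsilon)=\frac{16\,m}{\eta\pi(p+m)}+\frac{2m\theta}{\eta^2}+\frac4\eta\sqrt{(4/\pi)^m\varepsilon}.
\]
\end{enumerate}
\end{theorem}

The calibration rule is the same in all three cases, and it does not use $q$, $\pi$ or $\theta$. With $\varepsilon=\theta=0$, case (c) allows a small constant fraction of the pool to be omitted. For the continuous covariates described above, taking $u=N^{-1/2}$ gives $\Psi(0)\le18\Lambda m/(\eta^2\sqrt N)$.

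\subsection{A Calibrated Band for the ITE}

We use one published result. Suppose that the propensity score is known, strong overlap holds, and the MSM holds with parameter $\Gamma$. Run CSA with this $\Gamma$ at level $1-\alpha/2$ for each potential outcome, and subtract the two intervals. For every sample size, the resulting band $\hat C^\Gamma(X)$ covers the ITE of a new unit with probability at least $1-\alpha$ (\citealp[Thm.~1 and \S3.4]{yin}; see also \citealp[Thm.~2.2]{jin}). The following algorithm supplies the parameter.

\begin{framed}
\noindent\textbf{Algorithm 1: CSA with a squared benchmark}

\smallskip
\noindent\textbf{Input:} three folds of data, the second of size $n$; the number $m$; levels $\alpha$ and $\varepsilon\in[1/(n+1),1)$; a margin $\kappa\ge0$; target covariates $X$.

\smallskip
\noindent\textbf{Step I: Calibration}
\begin{enumerate}
\item For each unit $i$ in the second fold, draw an independent group $G_i$.
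\item On the first fold, fit propensity scores in $(0,1)$ with and without each drawn group. Let $\hat R_i$ be the fitted version of \eqref{eq:bench} at $(X_i,G_i)$.
\item Let $\hat\Gamma$ be $\exp(\kappa)$ times the $\lceil(1-\varepsilon)(n+1)\rceil$-th smallest $\hat R_i$.
\end{enumerate}
\noindent\textbf{Step II: Prediction}
\begin{enumerate}
\item[4.] Run CSA on the third fold with parameter $\hat\Gamma^2$.
\end{enumerate}
\noindent\textbf{Output:} $\hat C^{\hat\Gamma^2}(X)$.
\end{framed}

\begin{theorem}\label{thm:cover}
Suppose that Assumptions~\ref{as:pool}--\ref{as:mono} and one case of Theorem~\ref{thm:main} hold, and that CSA uses the true propensity score $e_H$.
\begin{enumerate}
\item[(1)] For thresholds of level $\varepsilon$,
\[
\bP\big(H\in\cO,\ Y(1)-Y(0)\notin\hat C^{\Gamma_H^2}(X)\big)\le\alpha+\Psi(\varepsilon).
\]
\item[(2)] For the output of Algorithm~1, the same probability is at most $\alpha+\Psi(\varepsilon+\zeta)$. Here $\zeta=\bP(H\in\cO,\ \log R>\log\hat R+\kappa)$, evaluated at a new unit and a new group.
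\end{enumerate}
The probabilities are over $H$, the sample, the random groups and the new unit.
\end{theorem}

If overlap holds for every omitted set, these are ordinary bounds on miscoverage. The proof uses CSA only through its guarantee under the MSM. Any other valid procedure may replace it. If that procedure's guarantee has an error term for an estimated propensity score, the expectation of that term is added to the bound.

\subsection{Sharpness}

The next theorem shows that the square and the exponents for binary covariates cannot be improved. Its third part applies to every procedure, including those that use no benchmarks.

\begin{theorem}\label{thm:sharp}
All populations below have a binary pool and satisfy Assumptions~\ref{as:pool}--\ref{as:mono}, with $f$ a nondecreasing function of a linear index.
\begin{enumerate}
\item[(i)] Let $m=1$. Let $\phi:[1,\infty)\to[1,\infty)$ be continuous, with $\phi(\gamma)<\gamma^2$ for some $\gamma>1$. There are $\eta,c>0$ such that, for every even $N\ge6$, some population has $H\in\cO$ and $D_H(\phi(\Gamma_H))\ge c$ for all $H$. Here $\Gamma_H$ is the largest benchmark.

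\item[(ii)] Let $\eta=1/4$, and let $\Gamma_H$ be the $(1-\varepsilon)$-quantile of the benchmarks. For each $m$ there is $c>0$ such that, whenever $p\ge1/c$ and $0\le\varepsilon\le c$, some population has $H\in\cO$ for all $H$ and
\[
\E D_H(\Gamma_H^2)\ge c\big(p^{-1/2^{m-1}}+\varepsilon^{1/2^m}\big).
\]

\item[(iii)] Let $\eta=1/4$, and fix $m$ and $\gamma>1$. There is $c>0$ such that the following holds for all $p\ge1/c$ and all sample sizes. Take any procedure whose prediction set $\hat C(X)$ is almost surely bounded whenever $H\in\cO$ and all benchmarks are at most $\gamma$. Then in some population
\[
\bP\big(H\in\cO,\ Y(1)-Y(0)\notin\hat C(X)\big)\ge c\,p^{-1/2^{m-1}}.
\]

\item[(iv)] Some population with residual variation $(1/2,0)$ has $\E[D_H(\Gamma_H^2)\one\{H\in\cO\}]=2m/(p+m)$ for all thresholds. In particular, Theorem~\ref{thm:main}(a) is attained at $\eta=1/2$ and $\varepsilon=0$.
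\end{enumerate}
\end{theorem}

The construction for (ii) and (iii) reads the omitted covariates as the digits of a binary counter. A small group of rarely treated units is masked by ordinary units whose counter is larger by one.

The structural conditions cannot simply be removed either.

\begin{proposition}\label{prop:fail}
Fix $p,m\ge1$, $\eta<1/2$ and $\gamma>1$. In each of the following classes there is a population such that, for every $H$, overlap holds, all benchmarks are at most $\gamma$, and $D_H(\Gamma)=2$ for every finite $\Gamma$:
\begin{enumerate}
\item[(i)] independent binary covariates, without Assumption~\ref{as:mono};
\item[(ii)] dependent continuous covariates, with Assumption~\ref{as:mono}.
\end{enumerate}
\end{proposition}

\section{Practical Considerations}

\noindent\textbf{Meaning of the guarantee.}
The coverage is averaged over the omitted set as well as over units. This is unavoidable, because the only covariate that matters may be among those omitted, as in Theorem~\ref{thm:sharp}(iv). By Markov's inequality, the probability that $H\in\cO$ and the defect exceeds $\Psi(\varepsilon)/\delta$ is at most $\delta$.

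\medskip
\noindent\textbf{Uneven omission and unknown $m$.}
Suppose that the thresholds are quantiles and that no set is omitted with more than $B$ times the uniform probability. Since the defect is nonnegative, Theorem~\ref{thm:main} then holds with $B\Psi$. If only an upper bound on $m$ is known, one can take the largest of the thresholds for the candidate values of $m$, since the defect decreases in $\Gamma$.

\medskip
\noindent\textbf{Size of the calibrated parameter.}
Suppose that changing any one covariate changes the odds of $f$ by at most a factor $\gamma$. An analyst who knew this could use $\Gamma=\gamma^m$. Both scores in \eqref{eq:bench} are averages of values of $f$ that differ only through the coordinates in $H\cup H'$. Hence the squared population benchmark is at most $\gamma^{4m}$, and not knowing $\gamma$ costs at most a factor of four in $\log\Gamma$.

\medskip
\noindent\textbf{How many covariates are needed.}
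With $\eta=1/4$, one omitted binary covariate and $199$ measured ones, the largest benchmark costs at most two percentage points of coverage. With only a handful of covariates the bound says little. As $m$ grows, the theorem requires an increasingly extreme quantile, and estimating it will require a model for the propensity scores.

\medskip
\noindent\textbf{Other estimands.}
Theorem~\ref{thm:main} does not involve the outcomes. For outcomes in $[0,1]$, Lemma~\ref{lem:repair} places the average treatment effect within $D_H(\Gamma_H^2)$ of its identified set under the MSM with parameter $\Gamma_H^2$.

\section{Discussion}

Under a sufficient pool, random omission, monotone selection and overlap, the measured covariates can determine a sensitivity parameter with a provable guarantee. The rule is to square the benchmark. It works for discrete covariates with any dependence, and for continuous covariates with residual variation.

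The assumptions are substantive, and the first three cannot be verified from the observed data. They concern how many covariates are missing, how they came to be missing, and the directions of their effects. None of them bounds the size of an effect.

Several questions remain. We have shown that the exponents in Theorem~\ref{thm:main}(b) are optimal only for binary covariates. We do not know whether the square is needed under residual variation. Benchmarks based on the outcome might also shorten the intervals when the strongest predictors of treatment have little bearing on the outcome.

\newpage
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}
\appendix

\section{Proofs of the Guarantees}

\begin{proof}[Proof of Lemma~\ref{lem:repair}]
Condition on $X=x$, and let $D(x)$ be the conditional mean of the integrand of the defect. Clip $r_0$ to the interval $[r_1/\Gamma,\Gamma r_1]$. This removes mass $A=\E[(r_0-\Gamma r_1)_+\mid x]$ and adds mass $B=\Gamma^{-1}\E[(r_1-\Gamma r_0)_+\mid x]$.

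The two envelopes have masses $1/\Gamma\le1$ and $\Gamma\ge1$. A convex combination of the clipped function with one of them is therefore a probability density $\tilde r_0\in[r_1/\Gamma,\Gamma r_1]$. Its $L^1$ distance from $r_0$ is at most $A+B+|A-B|$. The total variation distance is thus at most $\max(A,B)\le D(x)$.

By Assumption~\ref{as:pool}, the law of $Y(1)$ given $(x,T=t)$ is the mixture of the laws of $Y(1)$ given $(x,W_H)$, with mixing density $r_t$. Let $\tilde Q$ be the mixture with density $\tilde r_0$. Its density ratio to the law for $t=1$ lies in $[1/\Gamma,\Gamma]$. Its total variation distance to the law for $t=0$ is at most $D(x)$.

For a control unit, replace $Y(1)$ by a maximally coupled draw from $\tilde Q$. For a treated unit, alter $Y(0)$ in the same way with the roles of $r_0$ and $r_1$ exchanged. The new law satisfies the MSM. A change occurs with probability at most $\E D(X)=D_H(\Gamma)$.
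\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:link}]
(i) We have $\xi_H\le r_0\le1/\eta$. If $H'\preceq H$, then $H'\in\cO$ and $\Gamma_{H'}\le\Gamma_H$. At a unit where the sets are linked, the triangle inequality gives $|\logit e_H-\logit e_{H'}|\le2\log\Gamma_H$. Hence
\[
(1-e_H)\,\xi_H=\Big(1-f-\Gamma_H^2\frac{1-e_H}{e_H}f\Big)_+
\le\Big(1-f-\frac{1-e_{H'}}{e_{H'}}f\Big)_+=\frac{(e_{H'}-f)_+}{e_{H'}}.
\]
Now $e_{H'}-f=\E[f(Z,W')-f(Z,W)\mid Z,W]$. The difference inside is at most $1$. By monotonicity it is nonpositive unless $W'_j>W_j$ for some $j\in H'$. Thus $e_{H'}-f\le\ell(H')$, and overlap gives the claim.

(ii) Every set in $\cO$ is linked to itself. The probability is therefore at most
\[
\bP\big(H\in\cO,\,H'\prec H,\,R(H,H')>\Gamma_H\big)+\bP\big(H'\in\cO,\,H'\prec H,\,R(H',H)>\Gamma_{H'}\big).
\]
Exchange the names $H$ and $H'$ in the second term. The two events become disjoint subsets of $\{H\in\cO,\ R(H,H')>\Gamma_H\}$.
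\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
\emph{Step 1: a weighted mean of the overshoots.}
For $F\in\cC$ and $j\in F$, write $L=L(F\setminus\{j\})$ and define
\[
u_j(F)=\frac{1+\#\{i\in L:W_i>W_j\}}{|L|},\qquad
V=\frac1{|\cC|}\sum_{F\in\cC}\sum_{j\in F}\frac{\ell_j(F)}{u_j(F)}.
\]
Let $W'$ be $W$ with the coordinates in $F$ redrawn. An index $i\in L\setminus\{j\}$ lies outside $F$, so $W'_i=W_i$. On the event $W'_j>W_j$ we therefore have $W'_j\ge1$ and
\[
\#\{i\in L:W'_i=W'_j\}\le1+\#\{i\in L:W_i>W_j\}.
\]
Since $W'$ has the same law as $W$,
\[
\E\frac{\ell_j(F)}{u_j(F)}\le|L|\;\E\frac{\one\{W_j\ge1\}}{\#\{i\in L:W_i=W_j\}}.
\]
Fix $A=F\setminus\{j\}$ and sum over $j\in L(A)$. The fractions on the right add up to the number of distinct nonzero levels present in $L(A)$, which is at most $q-1$. Since $\sum_A|L(A)|=m|\cC|$, we obtain $\E V\le s$.

\emph{Step 2: a recursion at a fixed unit.}
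Fix $(Z,W)$ and put
\[
\lambda=1\wedge\min_{F\in\cL}\ell(F),\qquad b=\frac{|\cC\setminus\cL|}{|\cC|},\qquad Q=1+mV.
\]
We may assume $\lambda>0$. Set $\rho=Q/\lambda\ge1$.

Call $\sum_{j\in F}W_j\in\{0,\dots,s\}$ the height of $F$. Let $\cL_k$ consist of the sets in $\cL$ of height $k$, and let $x_k=|\cL_k|/|\cC|$. Let $t_k$ be the fraction of $\cC$ with height at least $k$. Then $t_0=1$. A set of height $s$ has zero overshoot and so is not in $\cL$. Hence $t_s\le b$.

Put $U(F)=\sum_{j\in F}u_j(F)$. For $F\in\cL$ we have $\sum_j\ell_j(F)/u_j(F)\ge\lambda/U(F)$, so
\begin{equation}\label{eq:inv}
\sum_{F\in\cL_k}\frac1{U(F)}\le\frac{|\cC|V}{\lambda}.
\end{equation}
For $k<s$ we also have
\begin{equation}\label{eq:dir}
\sum_{F\in\cL_k}U(F)\le m|\cC|\Big(\frac{x_k}{d}+t_{k+1}\Big).
\end{equation}
Indeed, the terms $1/|L|$ contribute at most $m|\cL_k|/d$. Group the remaining terms by $A=F\setminus\{j\}$. Let $n_A$ count the $i\in L(A)$ for which $A\cup\{i\}$ has height above $k$. The set $A$ contributes at most $|L(A)|$ terms, each equal to $n_A/|L(A)|$. Finally, $\sum_An_A=m|\cC|t_{k+1}$, which proves \eqref{eq:dir}.

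By the Cauchy--Schwarz inequality, \eqref{eq:inv} and \eqref{eq:dir} give $x_k^2\le\rho(x_k/d+t_{k+1})$. Therefore $x_k\le\rho/d+\sqrt{\rho t_{k+1}}$.

\emph{Step 3: solving the recursion.}
Let $y_k=t_k/\rho\le1$ and $z=\max(b/\rho,d^{-2})\le1$. Since $t_k\le t_{k+1}+b+x_k$,
\[
y_s\le z,\qquad y_k\le y_{k+1}+\frac b\rho+\frac1d+\sqrt{y_{k+1}}\le2\sqrt{y_{k+1}}+2\sqrt z .
\]
Because $2\sqrt8+2<8$, induction gives $y_{s-i}\le8z^{2^{-i}}$. At $i=s$ this reads $1/\rho\le8z^a$.

If $z=d^{-2}$, then $\lambda=Q/\rho\le8Qd^{-2a}$. If $z=b/\rho$, then $\rho^{-(1-a)}\le8b^a$, and so $\lambda\le\lambda^{1-a}\le8Q^{1-a}b^a$. In both cases
\[
\lambda\le8\big(Qd^{-2a}+Q^{1-a}b^a\big).
\]
Take expectations, and use H\"older's inequality with $\E Q\le1+ms$ and $\E b\le\beta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Relabel the covariates so that $\{1\}\prec\dots\prec\{N\}$. Sums over $j$ below run over $\{j\}\in\cO$. Fix an integer $K\ge1$, and let $A_j$ be the event that at least $K$ earlier indices are not linked to $j$. By Lemma~\ref{lem:link}(ii) and Markov's inequality,
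\[
\sum_j\bP(A_j)\le\varepsilon N^2/K .
\]
At most one half of the integrand of the defect is nonzero, so the whole integrand is at most $1/\eta$. The events $A_j$ thus contribute at most $\varepsilon N^2/(K\eta)$ to $\sum_jD_{\{j\}}(\Gamma_{\{j\}}^2)$.

Let $S_j=\sum_{i<j}W_i$. If $S_j\ge K$ and $A_j$ fails, then some earlier linked index $i$ has $W_i=1$. Its overshoot is zero, so $\xi_{\{j\}}=0$. Outside $A_j$ we therefore have
\[
\xi_{\{j\}}\le(r_0-r_1)_+\one\{S_j<K\}.
\]
When $H=\{j\}$, the sum $S_j$ is a function of $X$. By monotonicity, $r_0\ge r_1$ on $\{W_j=0\}$ and $r_0\le r_1$ on $\{W_j=1\}$. It follows that
\begin{align*}
\E[(r_0-r_1)_+\mid X]&=\bP(W_j=1\mid X,T=1)-\bP(W_j=1\mid X,T=0)\\
&\le\eta^{-1}\,\bP(T=1,W_j=1\mid X).
\end{align*}
For any unit, at most $K$ indices satisfy both $W_j=1$ and $S_j<K$. Hence
\[
\sum_j\E\big[\xi_{\{j\}}\one_{A_j^c}\big]\le K\,\bP(T=1)/\eta .
\]
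By symmetry the other half contributes at most $K\,\bP(T=0)/\eta$. Dividing the total by $N$ gives the bound $\eta^{-1}(K/N+\varepsilon N/K)$. Take $K=\lfloor N\sqrt\varepsilon\rfloor+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
The case $s=m(q-1)=1$ follows from (a). Assume $s\ge2$, so that $a\le1/4$.

Let $M=\binom Nm$. For $H\in\cO$, let $\delta_HM$ be the number of sets $H'\preceq H$. Start from the family of these sets. Whenever an $(m-1)$-set $A$ has
\[
0<|L(A)|<d_0:=\frac{\delta_HM}{2\binom N{m-1}}=\frac{\delta_H(p+1)}{2m},
\]
delete all sets that contain $A$. Each $A$ is used at most once, so at most $\delta_HM/2$ sets are deleted. The remaining family $\cC_H$ has at least $\delta_HM/2$ members and degree at least $\max(1,d_0)$.

Let $\cL$ consist of the members of $\cC_H$ that are linked to $H$ at the unit, and put
\[
v_H=\bP(H'\preceq H,\ H\text{ and }H'\text{ are not linked}\mid H).
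\]
Then $\E|\cC_H\setminus\cL|\le v_HM\le(2v_H/\delta_H)|\cC_H|$. Lemmas~\ref{lem:link}(i) and~\ref{lem:count} give
\[
\E[\xi_H\mid H]\le\frac{8(1+ms)}{\eta^2}\Big[\Big(\frac{2m}{\delta_Hp}\Big)^{2a}+\Big(\frac{2v_H}{\delta_H}\Big)^{a}\Big].
\]
The values $\delta_H$ are distinct multiples of $1/M$ in $(0,1]$. For $0\le g\le1/2$ we thus have
\[
\E\big[\delta_H^{-g}\one\{H\in\cO\}\big]\le\int_0^1\delta^{-g}\,d\delta\le2 .
\]
With $g=2a$, the first term in the bracket averages to at most $2(2m/p)^{2a}$. For the second term, Lemma~\ref{lem:link}(ii) gives $\E[v_H\one\{H\in\cO\}]\le\varepsilon$. H\"older's inequality, with $g=a/(1-a)$, then bounds its average by $(2\varepsilon)^a2^{1-a}=2\varepsilon^a$. Adding the symmetric half of the defect doubles the result.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Put $\varepsilon'=(4/\pi)^m\varepsilon$ and $k=\lfloor\min\{\pi N/(4m),\,1/\sqrt{\varepsilon'}\}\rfloor$. We show that
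\begin{equation}\label{eq:c}
\E[\xi_H\one\{H\in\cO\}]\le\frac1\eta\Big(\frac4{\pi N}+\frac1{k+1}+k\varepsilon'\Big)+\frac{m\theta}{\eta^2}.
\end{equation}
This suffices, because $1/(k+1)\le4m/(\pi N)+\sqrt{\varepsilon'}$, $k\varepsilon'\le\sqrt{\varepsilon'}$, and the other half of the defect is symmetric. If $k=0$, then \eqref{eq:c} follows from $\xi_H\le1/\eta$. Assume $k\ge1$.

By the tower property, $\pi_j=\bP(W_j\ge c_j^+\mid Z,W_1,\dots,W_{j-1})\ge\pi$. Using independent coins, keep each index with $W_j\ge c_j^+$ with probability $\pi/\pi_j$. The resulting set $S$ contains each index independently with probability $\pi$. Let $E=\{|S|\ge\pi N/2\}$. Chebyshev's inequality gives $\bP(E^c)\le4/(\pi N)$.

Draw $k$ independent uniform $m$-sets. Their union has at most $km\le\pi N/4$ elements. On $E$, map this union into $S$ by a uniformly random injection, and call the images $H_1,\dots,H_k$. They have three properties.

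First, $S$ is uniform given its size. Conditionally on $E$, the sets $H,H_1,\dots,H_k$ are therefore independent and uniform. The probability that $H$ strictly precedes all the others is at most $1/(k+1)$.

Second, given the unit and $S$, each $H_i$ is a uniform $m$-subset of $S$. On $E$, its density relative to a uniform $m$-subset of the pool is at most
\[
\binom Nm\Big/\binom{|S|}m\le\Big(\frac N{|S|-m}\Big)^m\le(4/\pi)^m .
\]
By Lemma~\ref{lem:link}(ii), the probability that $E$ holds, $H\in\cO$, and some $H_i\preceq H$ is not linked to $H$ is at most $k\varepsilon'$.

Third, every $j\in H_i$ has $W_j\ge c_j^+$. Definition~\ref{def:res} and the tower property give $\ell(H_i)\le m\theta$.

Outside the three exceptional events, $H\in\cO$ is linked to some $H_i\preceq H$, and so $\xi_H\le m\theta/\eta^2$. On those events $\xi_H\le1/\eta$. This proves \eqref{eq:c}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cover}]
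(1) Fix $H\in\cO$, and alter the missing outcomes as in Lemma~\ref{lem:repair} with $\Gamma=\Gamma_H^2$. The observed data are unchanged, so the band is unchanged. It misses the altered ITE with probability at most $\alpha$. The altered and true ITEs of the new unit differ with probability at most $D_H(\Gamma_H^2)$. Average over $H$ and apply Theorem~\ref{thm:main}.

(2) Given $H$ and the fits from the first fold, the values $\hat R_1,\dots,\hat R_n$ and the value $\hat R$ at a new unit and group are exchangeable. Thus $\bP(\hat R>\hat\Gamma\exp(-\kappa))\le\varepsilon$, and
\[
\bP(H\in\cO,\ R>\hat\Gamma)\le\varepsilon+\zeta .
\]
Let $\mathcal F$ be generated by the complete records $(Z,W,T)$ in the first two folds and by the randomness of Step I, drawn for every possible omitted set. It is independent of $H$, the third fold and the new unit. Given $\mathcal F$, the algorithm assigns a fixed threshold to each omitted set. These thresholds have a level $\varepsilon(\mathcal F)$ with $\E\,\varepsilon(\mathcal F)\le\varepsilon+\zeta$. Apply part (1) conditionally on $\mathcal F$. Since $\Psi$ is increasing and concave, Jensen's inequality completes the proof.
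\end{proof}

\section{Proofs of Sharpness}

In all the constructions $Z$ is absent. Unless stated otherwise, both potential outcomes are zero.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(i)]
Write $N=2k$. Give each binary vector with $k-1$, $k$ or $k+1$ ones the weight $1$, $\omega$ or $1$, respectively. Give all other vectors weight zero, and normalize. Let $f=f_-=1/(1+\gamma)$ if there are at most $k$ ones, and $f=f_+=\gamma/(1+\gamma)$ otherwise. Overlap holds for every $H$ with $\eta=f_-$.

Each propensity score depends only on the number of ones that remain visible, and its values do not depend on $N$. Their limits as $\omega\to0$ are as follows.
\[
\begin{array}{l|ccccc}
\text{visible ones}&k-3&k-2&k-1&k&k+1\\\hline
\text{one covariate omitted}&&f_-&f_-&f_+&f_+\\
\text{two covariates omitted}&f_-&f_-&1/2&f_+&f_+
\end{array}
\]
Dropping a covariate lowers the visible count by $0$ or $1$. The largest benchmark therefore tends to $\gamma$.

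Consider the units with $k$ ones whose omitted covariate is $0$. They have $f=f_-$ and $e_H\to f_+$, so $r_0\to\gamma$ and $r_1\to1/\gamma$. Hence
\[
r_0-\phi(\Gamma_H)r_1\to\gamma-\phi(\gamma)/\gamma>0 .
\]
Fix $\omega$ small enough that the left side is positive. The middle layer is the largest, so these units have probability at least $\omega/(2(2+\omega))$ for every $N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(ii) and (iii)]
\emph{The population.}
Form $m$ classes of $\nu=\lfloor N/m\rfloor$ covariates each, and set any remaining covariates to zero. Take $2\le\rho\le\nu^{1/2^{m-1}}$ and put
\[
k_i=\big\lceil\nu\rho^{-2^{i-1}}\big\rceil-1,\qquad i=1,\dots,m.
\]
Then $k_i<\nu\rho^{-2^{i-1}}\le k_i+1$ and $k_i<\nu/2$. Also $k_i\ge1$ for $i<m$.

Let $B$ be the set of vectors whose classes contain $(k_1,\dots,k_m)$ ones. Let $S_i$ be the set of vectors with class counts
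\[
(k_1-1,\dots,k_{i-1}-1,\ k_i+1,\ k_{i+1},\dots,k_m).
\]
Give each vector of $B$ the weight $\omega\le1/20$ and each vector of $\bigcup_iS_i$ the weight $1$, and normalize.

The linear index that weights class $i$ by $2^{i-1}$ takes one value $z_0$ on $B$ and the value $z_0+1$ on every $S_i$. Let $f=1/2$ when the index exceeds $z_0$, and $f=f_0\in\{0,1/4\}$ otherwise. This $f$ is monotone.

We have
\[
\frac{|S_i|}{|B|}=\frac{\nu-k_i}{k_i+1}\prod_{l<i}\frac{k_l}{\nu-k_l+1}
\le\rho^{2^{i-1}}\prod_{l<i}2\rho^{-2^{l-1}}=2^{i-1}\rho .
\]
Since $k_1+1\le2\nu/\rho$, we also have $|S_1|/|B|\ge\rho/4$. Therefore
\begin{equation}\label{eq:mass}
\frac{\omega}{2^m\rho}\le\bP(W\in B)\le\frac{4\omega}{\rho}.
\end{equation}

\emph{The benchmarks.}
Call $H$ transversal if it contains one covariate from each class. This has probability $\nu^m/\binom Nm\ge(2m)^{-m}$. Fix a transversal $H$. Each value of $X$ is compatible with at most one vector of $B$, because the class counts determine the omitted bits.

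Call a unit \emph{exposed} if $W\in B$ and all its omitted bits equal $1$. The probability of exposure is
\[
\chi=\bP(W\in B)\prod_i\frac{k_i}\nu\le4\omega\rho^{-2^m}.
\]
For $w\in B$ with an omitted zero, let $i$ be the first class whose omitted bit is $0$. Set that bit to $1$ and the earlier omitted bits to $0$. The result lies in $S_i$ and has the same $X$. So every unit that is not exposed shares its $X$ with at least one vector of weight $1$, and it satisfies $(1-\omega)/2\le e_H\le1/2$.

For any $H'$, the score $e_{H\cup H'}$ is a conditional mean of $e_H$. It lies in $[1/2-\omega,1/2]$ unless the conditional probability of exposure exceeds $\omega$. By Markov's inequality, that happens with probability at most $\chi/\omega$. Thus
\begin{equation}\label{eq:small}
\bP\Big(R(H,H')>\frac{1+2\omega}{1-2\omega}\ \Big|\ H,H'\Big)\le\chi+\frac\chi\omega\le8\rho^{-2^m}.
\end{equation}
If $\rho=\nu^{1/2^{m-1}}$, then $k_m=0$. In that case $\chi=0$, and the probability in \eqref{eq:small} is zero.

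\emph{Part (ii).}
Take $f_0=1/4$, $\omega=1/20$ and
\[
\rho=\min\big\{\nu^{1/2^{m-1}},\ (8/\varepsilon)^{1/2^m}\big\}.
\]
This is at least $2$ for large $p$ and small $\varepsilon$. Overlap holds for every $H$. For transversal $H$, the previous paragraph gives $\Gamma_H\le11/9$.

At least half of the mass of $B$ is not exposed, and on that part
\[
r_0-\Gamma_H^2r_1\ge\frac{0.75}{0.525}-\Big(\frac{11}9\Big)^2\frac{0.25}{0.475}>\frac12 .
\]
By \eqref{eq:mass}, $\E D_H(\Gamma_H^2)\ge(2m)^{-m}\omega/(2^{m+2}\rho)$. This has the claimed order.

\emph{Part (iii).}
Take $f_0=0$ and $\rho=\nu^{1/2^{m-1}}$, and choose $\omega$ with $(1+2\omega)/(1-2\omega)\le\gamma$. For transversal $H$ no unit is exposed. Overlap therefore holds and all benchmarks are at most $\gamma$, so $\hat C(X)$ is almost surely bounded.

Set $Y(0)=0$ and $Y(1)=y\,\one\{W\in B\}$. Units in $B$ are never treated, so the joint law of $H$, the observed sample and the new unit's $W$ does not depend on $y$. Boundedness gives $\bP(H\text{ transversal},\ y\in\hat C(X))\to0$ as $y\to\infty$. For large $y$, the probability in the statement is therefore at least $\frac12\bP(H\text{ transversal})\,\bP(W\in B)$. Apply \eqref{eq:mass}.
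\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(iv)]
Let the covariates be independent fair bits, and let $T=W_1$. Then $H\in\cO$ exactly when $1\in H$, which has probability $m/N$. Since $f\in\{0,1\}$, we have $r_0r_1=0$. Hence $D_H(\Gamma)=\E[r_0+r_1\mid H]=2$ for every finite $\Gamma$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fail}]
In both examples $f\in\{0,1\}$, so $D_H(\Gamma)=2$ as in the previous proof.

(i) Let $T$ be the parity of $N$ independent fair bits. Then $e_F=1/2$ for every nonempty $F$, and all benchmarks equal $1$.

(ii) Draw a fair sign $\sigma$. Given $\sigma$, let $W$ have density proportional to $\exp(-\sum_j|w_j|)$ on the hyperplane $\sum_jw_j=\sigma\tau$, where $\tau>0$. Set $T=\one\{\sum_jW_j>0\}$, which is monotone. Given $\sigma$, the density of $W_{-j}$ is proportional to
\[
\exp\Big(-\sum_{i\ne j}|w_i|-\Big|\sigma\tau-\sum_{i\ne j}w_i\Big|\Big).
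\]
By symmetry, the normalizing constant is the same for both signs. Therefore $|\logit e_{\{j\}}|\le2\tau$. By averaging, the same bound holds for $e_F$ whenever $F$ is nonempty. All benchmarks are then at most $\exp(4\tau)$, and it remains to take $\tau$ small.
\end{proof}

\end{document}
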